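# A Best-Response Semi-Potential for Borel Sequential Games with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study improvement dynamics in infinite sequential games with finitely many players, finitely many outcomes and Borel outcome sets. We show that best-response dynamics has a semi-potential whose sequences have bounded length. An adversary may choose the initial profile, the order of the players, and which of her best outcomes each player must produce. The new strategies can still be selected so that a Nash equilibrium is reached in a number of steps that does not depend on the tree. For Borel win/lose objectives this gives a terminating semi-potential for all improvement steps. If the choice among equally good outcomes is left free, fewer than $(h+3)^{n^2}$ steps suffice for $n$ players and $h$ payoff levels.

In the same games, lazy improvement terminates after finitely many steps from a dense set of initial profiles, with arbitrary better responses made in any order.

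## 1 Introduction

A game may have Nash equilibria that its players never reach by improving their strategies one at a time. Finite potential games [14] are free of this problem, but sequential games are not potential games in general. Kukushkin [4] showed that finite sequential games have a *semi-potential*: the changes of strategy can be restricted so that cycles disappear, without denying any player an improving outcome. His restriction forbids changes off the new play.

Le Roux and Pauly [8, 9] call the resulting dynamics *lazy improvement*. For finite games they bound its length in terms of the size of the tree, and they show that rational players stabilize even among irrational ones. In infinite games lazy improvement is still acyclic, but it need not terminate. They obtain approximate results for continuous payoffs, and transfinite termination for win/lose objectives in $\Delta^0_2$. Equilibria, however, exist throughout the Borel hierarchy, by the work of Martin [10], Mertens and Neyman [12], and Le Roux [6].

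We show that terminating dynamics exist at this level too. Throughout, the games have finitely many players, finitely many outcomes, Borel outcome sets and no chance moves. The main results are the following.

- Best-response dynamics has a semi-potential whose sequences, from all profiles, have length bounded in terms of the numbers of players and outcomes (Theorem 11).
- With win/lose objectives, this is a semi-potential for all improvement steps (Corollary 12).
- If only the order of the players is adversarial, fewer than $(h+3)^{n^2}$ best responses suffice (Theorem 20).
- Lazy improvement terminates from every profile in a dense set that is closed under lazy conversions. There, the rational players stabilize even if the others convert lazily at will (Theorem 8).
- With two players and arbitrary payoffs, there is a terminating semi-potential for all improvement steps (Corollary 10).

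The constructions depend on the payoffs of all the rational players, and they are not effective in general. We do not settle the case of arbitrary better responses from arbitrary profiles when there are at least three players and three payoff levels.

These statements are stronger than weak acyclicity, which only asks for one improvement path to an equilibrium from each profile. See [1, 5, 13] for the hierarchy of such notions. Meir et al. [11] show that leaving the order of the players to an adversary can make a difference. Other dynamics on finite trees are studied in [3], and restricted improvement of positional strategies in [2].

Our proofs use guarantees and threats, as do the existence proofs in [6, 12]. They must overcome two further obstacles. First, a subgame perfect equilibrium need not exist [15], so it cannot serve as a common target. Second, a player may revise her threats only when she can strictly improve, and nobody knows which players will move again. The idea of exploiting the freedom of an unsatisfied player also underlies the satisficing paths of [16], where the steps need not be improvements.

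Section 2 fixes the notation. Section 3 defines the dense set of profiles, and Section 4 proves that lazy improvement terminates on it. Section 5 constructs the best-response semi-potential. Section 6 gives a second construction with an explicit bound. Section 7 collects counterexamples. Sections 5 and 6 do not depend on Sections 3 and 4.

## 2 Background and Notation

A tree is a non-empty prefix-closed set of finite words over an arbitrary set. A *play* is a maximal path, finite or infinite, which we identify with its set of vertices. The sets of plays through a given vertex generate the topology on plays.

**Definition 1 (Borel games).** A *Borel game* $g$ consists of

- a set $A=\{1,\dots,n\}$ of players and a tree $T$,
- an owner $d(x)\in A$ for each vertex $x$ with at least two children,
- a finite set $O$ of outcomes and a map $v$ from plays to $O$ such that each $v^{-1}(o)$ is Borel,
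- a payoff function $u_a:O\to\{1,\dots,h\}$ for each $a\in A$.

A *profile* $s$ chooses a child $s(x)$ of each non-leaf vertex $x$. Its restrictions to the vertices of $a$, of the other players, and of a set $B$ of players are written $s_a$, $s_{-a}$ and $s_B$. A play through $x$ *follows $s_B$ from $x$* if it obeys $s$ at every vertex at or after $x$ that belongs to a member of $B$. We write $v(s)$ and $u_a(s)$ for the outcome and payoff of the play induced by $s$, and $u_a(p)$ for the payoff of a play $p$.

Let $T_a(s)$ be the union of the plays that follow $s_{-a}$ from the root. Let $O_a(s)$ be the set of their outcomes, and let $\mathrm{best}_a(s):=\max u_a(O_a(s))$. Player $a$ is *stable* at $s$ if $u_a(s)=\mathrm{best}_a(s)$. A *Nash equilibrium* is a profile at which all players are stable.

The subgame rooted at $x$ is written $g|x$. The game $g[s_B]$ is obtained by freezing the players in $B$, that is, by keeping only the plays that follow $s_B$. It is a Borel game for the players in $A\setminus B$.

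**Definition 2 (Conversion and improvement).** A step from $s$ to $s'$ is a *conversion* by $a$ if $s'_{-a}=s_{-a}$. It is *lazy* if $s$ and $s'$ differ only on the play induced by $s'$. It is an *improvement* if $u_a(s')>u_a(s)$, and a *best response* if $a$ is stable at $s'$.

Every play in $T_a(s)$ is induced by a lazy conversion of $s$ by $a$.

**Definition 3 (Semi-potential).** A *semi-potential* is an acyclic set of improvement steps such that, whenever a player can improve from $s$ to a profile with outcome $o$, she can do so by a step in the set. A *best-response semi-potential* is defined in the same way, using only the improvements that are best responses. Either is *terminating* if it admits no infinite sequence.

We use Martin's theorem in the following form [10]: in a two-player win/lose game on an arbitrary tree with a Borel winning set, one player has a winning strategy. The next lemma is a known consequence (cf. [7]).

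**Lemma 4.** For each player $a$ there are a function $\mathrm{val}:T\to\{1,\dots,h\}$ and a profile $\pi$ such that, for every vertex $x$ and every play $p$ through $x$:

1. if $p$ follows $\pi_a$ from $x$, then $u_a(p)\ge \mathrm{val}(x)$;
2. if $p$ follows $\pi_{-a}$ from $x$, then $u_a(p)\le \mathrm{val}(x)$.

*Proof.* Let $\mathrm{val}(x)$ be the largest payoff that $a$ can guarantee in $g|x$, and let $\alpha_x$ be a strategy that guarantees it. We give each vertex an anchor $r(x)$, starting with the root as its own anchor. A child $z$ of $x$ inherits $r(x)$ if the move to $z$ is consistent with $\alpha_{r(x)}$ and $\mathrm{val}(z)=\mathrm{val}(x)$. Otherwise $r(z):=z$. At the vertices of $a$, let $\pi(x):=\alpha_{r(x)}(x)$.

Along a play that follows $\pi_a$ from $x$, the value never decreases, and the anchor changes only when the value increases. So there is a last anchor, and its strategy gives (1). By Martin's theorem, the other players have a joint strategy that holds $a$ to $\mathrm{val}(x)$ in $g|x$. Gluing these strategies in the same way gives (2). ∎

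We call $\pi$ a *saddle profile* for $a$. The play that follows $\pi$ from $x$ has payoff $\mathrm{val}(x)$. Hence $\mathrm{val}(\pi(x))=\mathrm{val}(x)$, no move of $a$ increases the value, and no other move decreases it.

## 3 Defining disciplined profiles

We fix profiles $\pi^1,\dots,\pi^n$ as follows. Let $\pi^1$ be a saddle profile for player $1$. Given $\pi^{a-1}$, cut all the edges that it does not choose at vertices of the players $1,\dots,a-1$. The tree falls into components, each carrying a Borel game in which those players are frozen. Let $\pi^a$ be a saddle profile for $a$ in every component, with value function $\mathrm{val}_a$. For $b\ge a$, the profiles $\pi^b$ and $\pi^a$ then agree at the vertices of the players $1,\dots,a$.

Let $x$ be a vertex off the play induced by $s$. The path to $x$ has a last edge that $s$ does not choose. Let $m_s(x)$ be the player who owns the source of that edge. In the terminology of [8], she is the player who avoids the outcome obtained from $x$.

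**Definition 5 (Disciplined profiles).** A profile $s$ is *disciplined* if there is a non-empty finite union of plays $U$ such that, for all non-leaf vertices $x$,
$$s(x)\in U\quad\text{if } x\in U,\qquad\qquad s(x)=\pi^{m_s(x)}(x)\quad\text{if } x\notin U.$$

The first condition puts the induced play inside $U$, so $m_s$ is defined outside $U$. The disciplined profiles are dense in the product topology:

**Observation 6.** For every profile $s$ and every finite set $X$ of vertices, some disciplined profile induces the same play as $s$ and agrees with $s$ on $X$.

*Proof.* We may assume that $X$ is non-empty and prefix-closed. For each $x\in X$ take the play through $x$ that follows $s$ from $x$, and let $U$ be the union of these plays. Keep $s$ on $U$. Outside $U$, define the choices by the formula of Definition 5, by induction on the depth. ∎

**Lemma 7.** A lazy conversion of a disciplined profile is disciplined.

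*Proof.* Let $U$ witness that $s$ is disciplined, and let $a$ lazily convert $s$ into $s'$, inducing the play $q$. The set $U\cup q$ is closed under $s'$. It remains to check that $m_{s'}(x)=m_s(x)$ for $x\notin U\cup q$.

Let $(y,z)$ be the edge by which the path to $x$ leaves $q$. From $z$ on, $s$ and $s'$ agree, so we are done if a later edge of the path is not chosen. Otherwise $m_{s'}(x)=d(y)$. If $z\ne s(y)$, then also $m_s(x)=d(y)$. If $z=s(y)$, the choice at $y$ has changed, so $d(y)=a$. In that case the last edge before $x$ that $s$ does not choose lies on $q$, and thus also belongs to $a$. ∎

## 4 Termination of lazy improvement

**Theorem 8.** Consider a sequence of lazy conversions in a Borel game, starting at a disciplined profile. If all the steps of the players $1,\dots,k$ are improvements, then these players make only finitely many steps. In particular, every lazy improvement sequence from a disciplined profile is finite.

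*Proof.* Let the profiles be $s^0,s^1,\dots$, with induced plays $p^0,p^1,\dots$. Suppose that the claim fails, and let $a\le k$ be the least player who moves infinitely often. Let $\lambda$ be the least payoff from which she moves infinitely often. Call a play $p$ *high* if $u_a(p)>\lambda$, and *low* otherwise. Call a vertex $x$ *good* if $\mathrm{val}_a(x)>\lambda$.

By Lemma 7 we may drop an initial segment. So we assume that the players below $a$ never move, and that every step of $a$ produces a high play. Let $U$ witness that $s:=s^0$ is disciplined. If $x\notin U$ lies on some $p^i$, then $m_s(x)\ge a$. Hence
$$s(x)=\pi^a(x)\quad\text{whenever } x\in p^i\setminus U \text{ and } d(x)\le a. \tag{$*$}$$

*Claim 1. If some $p^i$ moves from a vertex $x$ of $a$ to a child $z\notin U$ with $z\ne s(x)$, then $z$ is good.*

Take the least $i$ with $z\in p^i$. By laziness, $s^{i-1}(x)\ne z$ and $s^{i-1}$ agrees with $s$ on the subtree at $z$. So $p^i$ is produced by $a$, is high, and follows $s_{-a}$ from $z$. Along $p^i$ we have $m_s=a$ from $z$ on. Thus $p^i$ follows $\pi^a_{-a}$ from $z$, and $\mathrm{val}_a(z)\ge u_a(p^i)>\lambda$.

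*Claim 2. If $p^i$ contains a good vertex $x\notin U$, then $p^i$ is high.*

All later vertices of $p^i$ are good. Indeed, moves of players above $a$ do not decrease the value, moves according to $\pi^a$ preserve it, and by $(*)$ the remaining moves are covered by Claim 1. If $p^i$ is one of the finitely many plays that $a$ has produced up to time $i$, it is high. Otherwise it has a good vertex $z\notin U$ that lies on none of them. Player $a$ has not changed any choice in the subtree at $z$. By $(*)$ and Lemma 4, $u_a(p^i)\ge\mathrm{val}_a(z)>\lambda$.

*Claim 3. If a low $p^i$ moves from a vertex $x$ of $a$ to a child $z\notin U$, then every $p^j$ through $x$ contains $z$.*

By Claim 2, $z$ is not good, so $z=s(x)$ by Claim 1. As $U$ is closed under $s$, we get $x\notin U$. So $x$ is not good either, and neither are its children. Claim 1 now applies to $p^j$.

*Claim 4. If $a$ moves away from a low play $p=p^i$, then no later $p^j$ contains $p\cap U$.*

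We show that, at each time $j>i$, some edge $(x,z)$ of $p\cap U$ is *blocked*: $d(x)=a$, $s^j(x)\ne z$, and $s^j$ agrees with $s^i$ on the subtree at $z$.

Suppose that a profile of the sequence agrees with $s^i$ on the subtree at some $y\in p$, and that $a$ moves from it to a play $q$ through $y$. Since $q$ is high, it differs from $p$. The two plays part at a vertex $x$ of $a$, at or after $y$. By Claim 3, the successor $z$ of $x$ on $p$ lies in $U$. So $(x,z)$ is blocked after this step.

Taking $y$ to be the root settles $j=i+1$. A later step whose play avoids $z$ leaves $(x,z)$ blocked. A step whose play contains $z$ must be made by $a$, and then we apply the previous paragraph with $y=z$. This proves Claim 4.

Player $a$ moves away from a low play $p$ infinitely often. Each time, $p\cap U$ is an initial segment of one of the finitely many plays that form $U$. Infinitely many of these segments lie on the same play. By Claim 4 they decrease strictly, which is impossible. ∎

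The payoffs of the players above $k$ play no role, so these players may have cyclic preferences, or none. The theorem also covers arbitrary acyclic preferences on $O$: let $u_a(o)$ be the size of a longest chain that ends in $o$.

**Corollary 9.** Every Borel game has a Nash equilibrium such that, after any finite number of arbitrary lazy conversions, every maximal lazy improvement sequence is finite and ends at a Nash equilibrium.

*Proof.* Run lazy improvement from a disciplined profile until it stops. The last profile is a Nash equilibrium, and it is disciplined. Apply Lemma 7 and Theorem 8. ∎

**Corollary 10.** Every two-player Borel game has a terminating semi-potential.

*Proof.* Let $D$ be the set of disciplined profiles. Let $D_a$ be the set of profiles in which the strategy of $a$ is part of some disciplined profile. Suppose that $a$ can improve from $s$ to a play $q$, and let $b$ be her opponent. We allow the following step, which induces $q$.

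- If $s\in D$, she converts lazily.
- If $s\in D_b\setminus D$, take $\sigma\in D$ with $\sigma_b=s_b$. She moves to the lazy conversion of $\sigma$ that induces $q$. It lies in $D$.
- Otherwise, take $\sigma\in D$ that induces $q$, by Observation 6. She moves to $(\sigma_a,s_b)$.

Every step of $a$ ends in $D_a$, and no player can improve $h$ times in a row. Once both players have moved, the profile is in $D$, and Theorem 8 applies. ∎

## 5 Termination from every profile, first construction

**Theorem 11.** There is a number $N$, depending only on $n$ and $|O|$, such that every Borel game admits a map $P$ from profiles to $\{0,\dots,N\}$ with the following property. If $a$ is not stable at $s$, and $o\in O_a(s)$ satisfies $u_a(o)=\mathrm{best}_a(s)$, then $a$ can convert $s$ into some $s'$ with
$$v(s')=o\qquad\text{and}\qquad P(s')<P(s).$$

These steps form a best-response semi-potential, and each of its maximal sequences ends at a Nash equilibrium within $N$ steps. With two payoff levels every improvement is a best response, which gives:

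**Corollary 12.** Every game with $n$ players and Borel win/lose objectives has a semi-potential whose sequences have length bounded by a function of $n$.

The proof has two parts. In an opening phase, which lasts until every player has moved, the players install a saddle profile almost everywhere. In the second part, the remaining portion of the tree is shown to behave like a finite tree of bounded size.

Replacing payoffs by ranks, we may assume that $h\le|O|$. In this section, *bounded* means bounded by a function of $n$ and $|O|$.

**Definition 13 (Plans and traces).** A *request* at $s$ is a pair $(a,o)$ with $o\in O_a(s)$ and $u_a(o)=\mathrm{best}_a(s)$. It is *idle* if $a$ is stable at $s$, and *strict* otherwise. An *answer* to it is a conversion by $a$ to a profile with outcome $o$.

A *$k$-plan* from $s$ is a family of profiles $(s^w)_{w\in W}$, indexed by a prefix-closed set of words, such that

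- $s^w=s$ for the empty word $w$;
- for $w\in W$, we have $w(a,o)\in W$ iff $(a,o)$ is a request at $s^w$ and $w(a,o)$ contains at most $k$ idle requests;
- in that case, the step from $s^w$ to $s^{w(a,o)}$ is an answer to $(a,o)$.

A *plan* is a $0$-plan. The *length* of a $k$-plan is the supremum of the lengths of its words. Its *trace* is the map $w\mapsto\big(v(s^w),(O_a(s^w))_{a\in A}\big)$ with domain $W$.

For each $L$, the $k$-plans of length at most $L$ have only finitely many traces, over all trees.

We first treat games that start at a saddle profile $\pi$ for player $1$. Call a profile $s$ *safe* if

- (a) every play that follows $s_1$ from a vertex $x$ gives player $1$ at least $\mathrm{val}(x)$;
- (b) if $d(x)=1$ and $z\ne s(x)$ is a child of $x$, every play that follows $s_{-1}$ from $z$ gives her at most $\mathrm{val}(z)$.

The profile $\pi$ is safe.

**Lemma 14.** Player $1$ is stable at every safe profile $s$. Safety is preserved by changes that the other players make inside $g[s_1]$, and by lazy best responses of player $1$.

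*Proof.* If player $1$ leaves the induced play by an edge $(x,z)$, she gets at most $\mathrm{val}(z)\le\mathrm{val}(x)\le u_1(s)$. So she is stable. The subtrees in (b) lie outside $g[s_1]$, which gives the claim about the other players.

Now let her lazily convert $s$ into $s'$, inducing a play $q$ with $u_1(q)=\theta:=u_1(s)$. We have $\mathrm{val}\le\theta$ on $T_1(s)$, since she could reach any vertex there and then follow $\pi_1$. If the choice at $x$ has changed, then (b) gives $\theta\le\mathrm{val}(s'(x))\le\mathrm{val}(x)$, so both values equal $\theta$. By (a), the value does not decrease along the edges chosen by $s_1$. The same is therefore true of $s'_1$.

To check (a) for $s'$, let $p$ follow $s'_1$ from $x$. If $p=q$, then $u_1(p)=\theta\ge\mathrm{val}(x)$. Otherwise $p$ follows $s_1$ from some vertex $z\notin q$ at or after $x$, and $u_1(p)\ge\mathrm{val}(z)\ge\mathrm{val}(x)$.

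The only new cases of (b) are the vertices $z=s(x)$ where the choice at $x$ has changed. The plays in question lie in $T_1(s)$, so they give at most $\theta=\mathrm{val}(x)\le\mathrm{val}(z)$. ∎

**Lemma 15.** Suppose that all games with fewer than $n$ players have plans of length at most $N_0$ from all profiles. Then, in an $n$-player game, a saddle profile for player $1$ has a $k$-plan of length at most $(k+1)N_0+k$.

*Proof.* We keep the current profile $s$ safe. Strict requests then come from the other players, and we answer them by a plan for $g[s_1]$. We answer an idle request lazily and start a new such plan. By Lemma 14, all these steps preserve safety. ∎

The next lemma composes plans along a finite tree. It is essential that the number of idle requests to be tolerated does not depend on that tree. We use [8, Lemma 7]: in a sequence of lazy conversions on a finite tree, if a step of $a$ moves away from a play, then the first later step that induces this play again is also a step of $a$.

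**Lemma 16.** Let $Q$ be a finite tree with owners, an initial profile and $M$ leaves. Attach to each leaf a game with an $nh$-plan of length at most $L$. Then the composite game has a plan of length at most $ML$, in which every attached game evolves according to its given plan.

*Proof.* Given a strict request $(a,o)$, choose a leaf $\ell$ that $a$ can reach in $Q$ and in whose game she can obtain $o$. Let her convert lazily in $Q$ so as to reach $\ell$, and pass the request to the plan at $\ell$. It is a request there, since $o$ is best for her in the whole game. Each request lengthens the word of one leaf. So it suffices to show that no leaf receives more than $nh$ requests that are idle in its own game.

For a vertex $x$ of $a$ in $Q$, let $\beta_x$ be the maximum of $\mathrm{best}_a$ over the subgames at the children of $x$ that are currently not chosen. These subgames do not change while they are not chosen. If $a$ switches at $x$, then just before the switch $\beta_x$ equals her best payoff in the whole game, and just after it $\beta_x$ is at most that payoff. So $\beta_x$ never increases.

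Fix a leaf $\ell$. A request passed to $\ell$ while it is the current leaf is strict there. Every other request passed to $\ell$, with at most one exception, is a return to $\ell$ after a departure. By the quoted lemma, the same player $a$ departs and returns. Let $\beta$ be the maximum of the $\beta_x$ over her vertices on the path to $\ell$, and let $\theta$ be her payoff just before she departs. At that moment $\beta>\theta$.

The game at $\ell$ does not change during her absence. So if her return is idle there, her best payoff in the whole game is $\theta$, and $\beta\le\theta$ once $\ell$ is reached again. Thus each idle return of $a$ comes with a strict decrease of $\beta$. Altogether $\ell$ receives at most $1+n(h-1)\le nh$ idle requests. ∎

We now describe when an infinite tree can be controlled through a finite one. Fix a finite set $\Lambda$ of labels.

**Definition 17 (Frames and reductions).** A *frame* is a tree with owners in $A$, an initial profile, and a label in $\Lambda$ for each play. A *reduction* of a frame $F$ to a finite frame $Q$ consists of a label-preserving map $f$ from the plays of $F$ to those of $Q$ and, for each player $a$, a map $e_a$ from her strategies in $Q$ to her strategies in $F$. We require that $e=(e_a)_{a\in A}$ sends the initial profile to the initial profile, and that for every profile $\tau$ of $Q$:

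- (R1) $f$ sends the play induced by $e(\tau)$ to the play induced by $\tau$;
- (R2) for each $a$, it sends the plays that follow $e(\tau)_{-a}$ to plays that follow $\tau_{-a}$.

A frame is *$m$-small* if it reduces to a frame with at most $m$ vertices.

Varying $\tau_a$ in (R1) shows that the map in (R2) is onto. We identify isomorphic finite frames, so there are finitely many of each size. In the next two lemmas, $m'$ depends only on $m$, $n$ and $|\Lambda|$.

**Lemma 18.** Let $Z$ be an antichain in $F$ such that $F|z$ is $m$-small for all $z\in Z$. Suppose that all vertices with several children outside these subframes belong to one player $a$. Then $F$ is $m'$-small.

*Proof.* Call *options* the subframes $F|z$ and the plays that avoid $Z$. Fix a reduction of each option, using one-leaf frames for the plays. Let $Q_1,\dots,Q_j$ be the distinct frames obtained. Choose a representative option for each of them, taking the initially reached option as one of the representatives.

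Let $Q$ have a root of $a$ with children $Q_1,\dots,Q_j$, where she initially chooses the frame of the initially reached option. Define $f$ and $e$ on every option by its own reduction to the corresponding $Q_i$. In addition, $e_a$ directs the play to the representative of the child chosen at the root, and keeps her remaining choices as in the initial profile.

Then (R1) holds. A player other than $a$ can only reach plays of the selected representative, while $a$ can reach every child of the root of $Q$. This gives (R2). ∎

**Lemma 19.** Let $S$ be a subtree of $F$ that contains the root. Suppose that

- only vertices of one player $a$ have several children in $S$;
- if a vertex has a child in $S$, then its initially chosen child is in $S$;
- $F|z$ is $m$-small for each minimal vertex $z$ outside $S$.

Then $F$ is $m'$-small.

*Proof.* Fix a reduction of each such $F|z$ to a frame $Q_z$. Call $z$ an *exit* if its parent $x$ has a child in $S$ and $d(x)\ne a$. The *type* of this exit is $(d(x),Q_z)$. The number of types is bounded in terms of $m$, $n$ and $|\Lambda|$. We argue by induction on the number of types that occur.

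Let $Z$ be the set of minimal vertices among those that lie outside $S$, have no child in $S$, or have an exit as a child. Outside the subframes at $Z$, only $a$ has choices to make. By Lemma 18 it suffices to treat $F|x$ for $x\in Z$. The case $x\notin S$ is our assumption. If $x\in S$ has no child in $S$, it is a leaf or Lemma 18 applies to its children.

So let $x$ have an exit, of type $(c,Q)$, and let $y$ be the child of $x$ in $S$. Delete from $F|y$ all exits of type $(c,Q)$, together with their subtrees. None of them is initially chosen. The induction hypothesis applies to what remains of $F|y$. The construction of Lemma 18, applied to the children of $x$, then reduces the pruned $F|x$ to a frame in which $c$ chooses at the root and $Q$ is one of the children.

Now restore the deleted subframes. Map each of them to this child $Q$ by its own reduction, and let $e_c$ never choose them. This affects neither (R1), nor (R2) for the players other than $c$. The additional plays available to $c$ are sent to plays that he can obtain within $Q$, and he can choose $Q$ at the root. So (R2) holds for $c$ too. ∎

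*Proof of Theorem 11.* We show that every profile has a plan of bounded length. It then suffices to let $P(s)$ be the least length of a plan from $s$. For $n=1$, length $1$ is enough. Let $n\ge2$, let $N_0$ be a bound for fewer players, and fix an initial profile $s$.

*The opening.* Let $K$ be the set of players who have made a request, including the present one. While $K\ne A$, answer by a plan for $g[s_{A\setminus K}]$, restarted from the current profile whenever $K$ grows. Answer the first request of the last player arbitrarily. This ends the opening.

The opening has at most $(n-1)N_0+1$ steps, with at most $n|O|$ possible requests at each step. So over all request words $w$ it involves a bounded number of profiles $s^w$. List all the trees $T_a(s^w)$ as $T^1,\dots,T^r$, where $r$ is bounded, and put
$$R:=T^1\cup\dots\cup T^r,\qquad I(x):=\{i\mid x\in T^i\}.$$

*Modifying the opening.* Let $\pi$ be a saddle profile for player $1$. Define a map $\varphi$ on the strategies $y$ of each player as follows.

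- If $x\notin R$, then $\varphi(y)(x):=\pi(x)$.
- If $x\in R$ has a child $z$ with $I(z)=I(x)$, but $I(y(x))\ne I(x)$, then $\varphi(y)(x)$ is such a child, fixed in advance.
- Otherwise $\varphi(y)(x):=y(x)$.

Obtain $\tilde s^w$ from $s^w$ by applying $\varphi$ to the strategies of the players who occur in $w$. We claim that $T_a(\tilde s^w)=T_a(s^w)$ for all $a$. Indeed, let $x\in T_a(s^w)$ belong to another player. Then $x\in R$, and a child $z$ with $I(z)=I(x)$ lies in $T_a(s^w)$, so it equals $s^w(x)$. Hence $\varphi$ does not alter the choice at $x$.

The induced play is the intersection of the trees of two distinct players, so it is unchanged too. Thus $\tilde s^w$ and $s^w$ have the same outcome and the same requests. Moreover, consecutive modified profiles differ only in the strategy of the requesting player. So we may answer with the profiles $\tilde s^w$ instead.

If the opening is completed, every player has applied $\varphi$. The resulting profile $\tilde s$ agrees with $\pi$ outside $R$, and
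$$I(\tilde s(x))=I(x)\quad\text{whenever } x\in R \text{ has a child } z \text{ with } I(z)=I(x). \tag{$**$}$$

*Reduction to a finite tree.* Cut $T$ at the minimal vertices $z$ outside $R$, which become leaves. Call the resulting tree $F$, with initial profile $\tilde s$. By Lemma 15, each $g|z$ has an $nh$-plan from $\pi$, of length at most a bounded number $L$. The same is true of each play contained in $R$, regarded as a one-leaf game. Label each play of $F$ by the trace of its $nh$-plan. The number of labels is bounded.

We show by induction on $|I(x)|$ that $F|x$ is $m$-small for a bounded $m$. If $I(x)$ is empty, then $x$ is a leaf of $F$. Otherwise let $S$ consist of the vertices $z$ of $F|x$ with $I(z)=I(x)$. Since $I$ can only shrink along a path, $S$ is a subtree, and the induction hypothesis applies to the minimal vertices outside it. Also, $S$ lies in one of the $T^i$, where only one player branches. Together with $(**)$, these are the hypotheses of Lemma 19.

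So $F$ has a reduction $(f,e)$ to a frame $Q$ with a bounded number $M$ of leaves.

*The endgame.* Attach to each leaf of $Q$ a game with an $nh$-plan whose trace is the label of that leaf. Lemma 16 gives a plan of length at most $ML$ for the composite game. Each of its positions consists of a profile $\tau$ of $Q$ and a word $w_\ell$ for each leaf $\ell$.

Translate such a position into a profile of $g$. On $R$, use $e(\tau)$. In each $g|z$, use the profile that its own plan assigns to $w_\ell$, where $\ell$ is the image under $f$ of the play ending at $z$. This is defined, because the two traces are equal.

The initial position translates to $\tilde s$. By (R1), (R2) and the equality of traces, a position and its translation have the same outcome and the same sets $O_a$. So they have the same requests. An answer of $a$ changes only $\tau_a$ and appends a request of $a$ to one word, so its translation changes only the strategy of $a$. We have obtained a plan from $\tilde s$ of length at most $ML$, and hence a plan from $s$ of length at most $(n-1)N_0+1+ML$. ∎

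## 6 Termination from every profile, second construction

The bound from Section 5 grows very fast, because traces and frames are counted repeatedly. If we may choose among equally good outcomes, there is a bound that is polynomial in $h$ for fixed $n$. For injective payoff functions the two settings coincide.

**Theorem 20.** Every Borel game with $n$ players and $h$ payoff levels admits a map $P$ from profiles to the natural numbers below $(h+3)^{n^2}$ such that every unstable player has a best response that decreases $P$.

For the induction we also let stable players be activated.

**Definition 21 (Rules and delay).** A *rule* from $s$ assigns a profile $s^w$ to each word $w$ over $A$, starting with $s$, such that the step from $s^w$ to $s^{wa}$ is a best response of $a$. For non-empty $K\subseteq A$, a *$K$-round* is a word whose set of letters is $K$. The rule has *delay* $r$ if $s^{ww'a}=s^{ww'}$ for all $w$, all $K$, all concatenations $w'$ of $r$ $K$-rounds, and all $a\in K$.

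So after $r$ such rounds the profile stays constant until a player outside $K$ is activated. A rule for fewer players extends to $A$, with the same delay, by ignoring the other letters.

**Lemma 22.** Let $Z$ be an antichain such that each $g|z$ has a rule of delay $r$ from its initial profile. Suppose that the game cut at $Z$ has a rule of delay $r'$ from every profile, whatever outcomes are placed at $Z$. Then $g$ has a rule of delay $r+r'$.

*Proof.* The cut game is Borel, because its new leaves are isolated plays. When $a$ is activated, apply the rules in all the $g|z$, and place their current outcomes at $Z$. If one of these outcomes has changed, restart the rule of the cut game from its current profile. Then activate $a$ in that rule.

She is now stable in each $g|z$ and in the cut game, hence in $g$. After $r$ $K$-rounds there are no more restarts, and $r'$ further rounds settle the cut game. ∎

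Let $r_n$ be a delay that can be achieved from all profiles of all games with at most $n$ players. We start with $r_0=0$, and we write $r:=r_{n-1}$ in the inductive step.

**Lemma 23.** Suppose that each vertex of some player $c$ has one distinguished child, and that its other children are leaves, called *stops*. Then every profile has a rule of delay $(h+1)(r+1)$.

*Proof.* First assume that $c$ initially chooses no stop. We obtain the delay $D_j:=j(r+1)+r$ by induction on a bound $j$ for the number of distinct payoffs of $c$ at stops. If $j=0$, then $c$ has no choices and there are at most $n-1$ players.

Otherwise let $x$ be a minimal vertex of $c$, and let $\theta$ be his best payoff at a stop of $x$. From the subgame at the distinguished child of $x$, delete all stops that give him at most $\theta$. What remains has a rule of delay $D_{j-1}$. A single decision vertex has a rule of delay $1$, so Lemma 22 gives delay $D_{j-1}+1$ for the pruned $g|x$. This is also a rule for $g|x$, since no deleted stop is better for $c$ than stopping at $x$. Outside these subgames $c$ has no choices, so Lemma 22 gives delay $D_{j-1}+1+r=D_j$.

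From an arbitrary profile $s$, use a rule for $g[s_c]$ until $c$ is first activated. Then start the rule just constructed, from the current profile with his stops dropped, and activate $c$ in it. The delay is at most $D_h+1=(h+1)(r+1)$. ∎

*Proof of Theorem 20.* Fix an initial profile $s$ and a saddle profile $\pi$ for player $1$. Let $K$ be the set of players activated so far, including the present one. While $K\ne A$, use a rule for $g[s_{A\setminus K}]$, restarted whenever $K$ grows. At her vertices outside that game, the activated player adopts $\pi$. This does not affect her payoff.

When the last player $c$ is first activated, all the others already play $\pi$ outside $g[s_c]$. Let $c$ adopt $\pi$ there as well, and let $Z$ be the set of minimal vertices outside $g[s_c]$. Each $g|z$ has a rule of delay $r$ from $\pi$: player $1$ never changes, and the others follow a rule for the game in which she is frozen. She remains stable by Lemma 14. The game cut at $Z$ is as in Lemma 23. So Lemma 22 gives a rule of delay $r+(h+1)(r+1)$. We start this rule and activate $c$ in it.

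In any succession of rounds with the same set of letters, the set of players activated so far is constant after the first round. So we can take $r_n=(h+2)(r+1)$. It follows that $r_n+1\le(h+3)^n$.

Now suppose that only unstable players are activated, so that each step changes the profile. Let $S_k$ be the supremum of the lengths of the stretches that involve at most $k$ players, so $S_0=0$. Cut a stretch with exactly $k$ players greedily into shortest rounds and a remainder. Each piece has length at most $S_{k-1}+1$, and nothing can follow $r_n$ complete rounds. Hence $S_k+1\le(r_n+1)(S_{k-1}+1)$, and $S_n<(h+3)^{n^2}$.

Finally, let $P(s)$ be the least $m$ such that some history-dependent selection of best responses from $s$ makes at most $m$ steps, whichever unstable players are activated. The first step of an optimal selection decreases $P$. ∎

**Corollary 24.** Consider $n$ players with Borel payoff functions from plays to $[0,1]$, and let $\varepsilon>0$. One can select strictly improving $\varepsilon$-best responses such that, from every profile, activating in any order players who can gain more than $\varepsilon$ leads to an $\varepsilon$-Nash equilibrium in fewer than $(1/\varepsilon+4)^{n^2}$ steps.

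*Proof.* Round the payoffs down to multiples of $\varepsilon$ and apply Theorem 20. A player who can gain more than $\varepsilon$ is unstable in the rounded game. A best response there increases her true payoff and brings it within $\varepsilon$ of the supremum. ∎

The standard device of testing hypotheses one by one removes the need to know the payoffs of the others, at the price of a counter.

**Corollary 25.** Suppose that the players know $T$, $d$, $v$ and $h$ and observe the profiles, but each knows only her own $u_a$. There is a best-response procedure with a shared finite counter that reaches a Nash equilibrium within $h^{n|O|}(h+3)^{n^2}$ steps, from every profile and in every order of activation of the unstable players.

*Proof.* Enumerate the $h^{n|O|}$ payoff assignments, and fix for each a selection of best responses that decrease its $P$. The counter names the current hypothesis. An activated player takes the step selected under this hypothesis if there is one and it is a true best response. Otherwise she takes any true best response, which visibly refutes the hypothesis, and the counter advances. Each hypothesis lasts for at most $(h+3)^{n^2}$ steps, and the true one is never refuted. ∎

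## 7 Some counterexamples

Theorem 8 needs a restriction on the initial profile, and Theorems 11 and 20 need steps that are not lazy. This is shown by an infinite version of a game from [8].

**Example 26.** Player $a$ chooses one of the vertices $x_0,x_1,\dots$. At each of them, player $b$ decides which of the two players wins. Suppose that $b$ initially lets $a$ win at infinitely many $x_i$. This remains true after finitely many lazy steps, so the current loser can always improve. Hence no finite lazy improvement sequence reaches an equilibrium. These initial profiles form a comeagre set, so "dense" cannot be strengthened to "comeagre". By contrast, $b$ ends the process in one step if he changes all his choices at once.

With only $m$ vertices $x_i$, all initially won by $a$, lazy improvement takes $2m-1$ steps. If the $x_i$ belong to $m$ different opponents of $a$, then every improvement sequence to an equilibrium takes $2m-1$ steps. So the bounds must depend on $n$.

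They must also depend on $h$, as the centipede game shows.

**Example 27.** Two players alternately own the vertices $x_1,\dots,x_{m+1}$ of a path. The owner of $x_i$ may stop with outcome $o_i$, and she must stop if $i=m+1$. The outcome $o_i$ gives her $i+2$ and gives her opponent $i$. Initially nobody stops before $x_{m+1}$.

An improvement from $o_j$ to $o_i$ with $i<j$ requires $i=j-1$, and this improvement is available whenever $j>1$. So every equilibrium has outcome $o_1$, and reaching one takes at least $m=h-3$ steps.

Some definability assumption is needed as well. In an antagonistic two-player win/lose game, a terminating semi-potential yields a Nash equilibrium, and therefore a winning strategy. So Corollary 12 implies Borel determinacy, and it fails for undetermined games.

Finally, the proof of Theorem 11 depends on best responses. In Lemma 16, a player who may settle for less than her best payoff can increase $\beta_x$, and the bound on her returns to a leaf is lost. We leave open whether every Borel game with at least three players and three payoff levels has a terminating semi-potential for all improvement steps. By Theorem 8, it has one on the disciplined profiles.

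## References

1. K. R. Apt and S. Simon. A classification of weakly acyclic games. *Theory and Decision* 78 (2015), 501–524.
2. E. Boros, K. Elbassioni, V. Gurvich and K. Makino. On Nash equilibria and improvement cycles in pure positional strategies for Chess-like and Backgammon-like $n$-person games. *Discrete Mathematics* 312 (2012), 772–788.
3. T. Brihaye, G. Geeraerts, M. Hallet and S. Le Roux. Dynamics and coalitions in sequential games. *GandALF 2017*. arXiv:1709.02100.
4. N. S. Kukushkin. Perfect information and potential games. *Games and Economic Behavior* 38 (2002), 306–317.
5. N. S. Kukushkin. Acyclicity of improvements in finite game forms. *International Journal of Game Theory* 40 (2011), 147–177.
6. S. Le Roux. Infinite sequential Nash equilibrium. *Logical Methods in Computer Science* 9(2) (2013). arXiv:1302.3973.
7. S. Le Roux and A. Pauly. Infinite sequential games with real-valued payoffs. *CSL-LICS 2014*. Extended version: arXiv:1401.3325.
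8. S. Le Roux and A. Pauly. A semi-potential for finite and infinite sequential games (extended abstract). *GandALF 2016*. arXiv:1609.04099.
9. S. Le Roux and A. Pauly. A semi-potential for finite and infinite games in extensive form. *Dynamic Games and Applications* 10 (2020), 120–144.
10. D. A. Martin. Borel determinacy. *Annals of Mathematics* 102 (1975), 363–371. For arbitrary trees see also A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995, Theorem 20.5.
11. R. Meir, M. Polukarov, J. S. Rosenschein and N. R. Jennings. Acyclic games and iterative voting. arXiv:1606.05837.
12. J.-F. Mertens. Repeated games. *Proceedings of the International Congress of Mathematicians* (Berkeley, 1986), 1528–1577.
13. I. Milchtaich. Potentials and weak potentials in acyclic and weakly acyclic games. arXiv:2608.25966.
14. D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior* 14 (1996), 124–143.
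15. E. Solan and N. Vieille. Deterministic multi-player Dynkin games. *Journal of Mathematical Economics* 39 (2003), 911–929.
16. B. Yongacoglu, G. Arslan, L. Pavel and S. Yüksel. Paths to equilibrium in games. arXiv:2403.18079.
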